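\documentclass[letterpaper,10pt,conference]{ieeeconf}
\IEEEoverridecommandlockouts
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}

\title{\LARGE \bf
A Short Proof of Finite-Move Convergence\\ for Partial-Scan-and-Move Source Seeking
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
This paper gives a short, self-contained proof of the finite-move convergence theorem of Wang and Sitaldin for source seeking with partial scans. As in that theorem, the field is $C^3$ with known bounds on its first three derivatives and on the initial field-value gap, the noise is conditionally sub-Gaussian, and the scan design satisfies a resolution condition. We observe that a scan stops for a deterministic reason: its last confidence ellipse has a small diameter. Probability is then needed only at the sample where the robot decides, and one Gaussian integral suffices there. No time-uniform concentration theorem is invoked. For the unchanged strategy, we obtain the original high-probability guarantee under a resolution condition relaxed by a factor of two, and every scan ends before a full turn for every noise realization.
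\end{abstract}

\section{Introduction}\label{sec:introduction}

In source seeking, a robot must find an extremum of an unknown field from scalar readings taken along its own path. Extremum-seeking controllers obtain a direction by perturbing the motion \cite{zhang,cochran}, while other methods fit a gradient to readings collected during a maneuver \cite{burian}. Wang and Sitaldin \cite{ws} recently proposed a method of the second kind. The robot turns in place, updates a confidence ellipse for the gradient, and interrupts the turn once the ellipse justifies either moving or terminating. Their main result \cite[Thm.~3]{ws} is that, under a resolution condition, an explicitly bounded number of partial scans and moves leads to an approximately stationary point with high probability.

The proof in \cite{ws} is the only one we know. It first shows that the ellipse contains the gradient at all sample sizes simultaneously. This step estimates four error terms separately and imports the self-normalized martingale inequality of Abbasi-Yadkori, P\'al, and Szepesv\'ari \cite{aps,apsarxiv}. On the resulting event, a case analysis on the size of the true gradient shows that the scan stops. A descent estimate then counts the moves.

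Our argument is closely related to earlier work on sequential confidence sets. Integrating an exponential supermartingale over its parameter is the method of mixtures \cite{robbins,pena}, which also underlies \cite{aps,apsarxiv}; mixtures over infinite measures are treated in \cite{wangramdas}. Flynn et al.\ \cite{flynn} and Kirschner et al.\ \cite{kirschner} showed that, in ridge regression, one mixture can handle the noise and the regularization bias together. Descent along the shortest vector of a convex set of gradients is classical \cite{goldstein}. We claim none of these devices. The strategy, the harmonic model, the division of the failure probability, and the count of moves come from \cite{ws}.

In this paper, we settle scan termination without probability and then control only the ellipse on which the robot acts. There are three contributions: (i) a diameter bound replaces the case analysis, applies to every noise realization, and relaxes the resolution condition by a factor of two; (ii) one quadratic form, whose initial value contains both the first noise sample and the regularization bias, replaces three of the four error terms and is bounded directly; and (iii) these two steps prove \cite[Thm.~3]{ws} in full, with the same estimator, radius, and decisions, and without using any result of \cite{ws} or \cite{aps}.

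\section{The Scan-and-Move Problem}\label{sec:problem}

This section contains only the assumptions and definitions needed to state the theorem.

\subsection{Measurement Setup}

The robot carries a sensor at distance $\rho>0$ ahead of its center. In episode $k\geq0$, it starts with heading $\theta_k$, turns about the fixed center $p_k\in\R^2$, and records
\begin{equation}
\mathsf y_{k,i}=F\big(p_k+\rho\varphi(\theta_k+\alpha_i)\big)+w_{k,i}
\label{eq:measurement}
\end{equation}
at relative bearings $\alpha_i$, where $\varphi(\theta)=[\cos\theta~\sin\theta]^\top$. Commanded motions are executed exactly. Let $\mathcal F_{k,i}$ be the history through sample $i$ of episode $k$. The field and the initial pose are nonrandom, so $\mathcal F_{k,0}$ determines $(p_k,\theta_k)$ and $\mathcal F_{k,i}$ determines $w_{k,i}$.

\begin{assumption}\label{ass:field}
The field $F:\R^2\to\R$ is $C^3$. For known constants $G,L,M_3,\Delta_0>0$, the gradient is $L$-Lipschitz, $\|\nabla F\|\leq G$ and $\|D^3F\|\leq M_3$ everywhere, and $F(p_0)-\inf F\leq\Delta_0$.
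\end{assumption}

\begin{assumption}\label{ass:noise}
For a known $\sigma\geq0$, every measurement satisfies $\mathbb E[e^{tw_{k,i}}\mid\mathcal F_{k,i-1}]\leq e^{\sigma^2t^2/2}$ for all $t\in\R$.
\end{assumption}

Both are implied by the assumptions of \cite{ws}. Within an episode, we drop the index $k$, write vectors and derivatives in the frame attached to $\theta_k$, and set $g:=\nabla F(p_k)$.

\subsection{The Strategy of Wang and Sitaldin}\label{sec:strategy}

Fix $\varepsilon,\lambda>0$, $\delta,\eta\in(0,1)$, $\bar\alpha\in(0,2\pi)$, and an integer $m\geq5$. Set
\begin{equation}
K_{\max}:=\left\lceil\frac{2L\Delta_0}{\eta^2\varepsilon^2}\right\rceil,\qquad
\delta_*:=\frac{\delta}{K_{\max}+1}.
\label{eq:budget}
\end{equation}
The bearings are $\alpha_i=(i-1)\bar\alpha/(m-1)$ for $1\leq i\leq m$. With $z(\alpha)=[\cos\alpha~\sin\alpha~\cos2\alpha~\sin2\alpha]^\top$, define
\begin{equation*}
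\psi_i:=\begin{bmatrix}1\\ z(\alpha_i)-z(\alpha_1)\end{bmatrix},\qquad
G_\rho:=\frac1\rho\begin{bmatrix}0&I_2&0_{2\times2}\end{bmatrix}.
\end{equation*}
Let $\Psi_n$ be the $n\times5$ matrix with rows $\psi_1^\top,\ldots,\psi_n^\top$, and put $\Lambda:=\operatorname{diag}(0,\lambda I_4)$ and $V_n:=\Lambda+\Psi_n^\top\Psi_n$. Note that $V_n\succeq V_1=\operatorname{diag}(1,\lambda I_4)\succ0$. After $n$ samples, the robot computes
\begin{equation}
\hat g_n:=G_\rho V_n^{-1}\sum_{i=1}^n\psi_i\mathsf y_i,\qquad
P_n:=G_\rho V_n^{-1}G_\rho^\top,
\label{eq:estimate}
\end{equation}
and the ellipse
\begin{equation}
\boxed{\mathcal C_n:=\big\{q\in\R^2:\|P_n^{-1/2}(\hat g_n-q)\|\leq\beta_n\big\}.}
\label{eq:ellipse}
\end{equation}
Its radius is
\begin{equation}
\beta_n:=u+v_n+\sqrt\lambda\,S_\xi+b_\rho\sqrt n,
\label{eq:beta}
\end{equation}
where, with $D_n:=\det V_n/\det V_1$,
\begin{gather*}
u:=\sigma\sqrt{2\log(4/\delta_*)},\quad
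v_n:=\sigma\sqrt{2\log(2D_n^{1/2}/\delta_*)},\\
S_\xi:=\sqrt{\rho^2G^2+\rho^4L^2/4},\quad
b_\rho:=M_3\rho^3/6.
\end{gather*}
Let $\gamma_n^-$ and $\gamma_n^+$ be the minimum and maximum of $\|q\|$ over $q\in\mathcal C_n$, and let $g_n^\sharp$ attain the minimum.

\textbf{Scan decision and move:} After sample $n$, terminate at $p_k$ if $\gamma_n^+\leq\varepsilon$. Otherwise, if $\gamma_n^-\geq\eta\gamma_n^+$, end the scan and move to
\begin{equation}
\boxed{p_{k+1}=p_k-g_n^\sharp/L.}
\label{eq:move}
\end{equation}
If neither test succeeds, take the next sample.\hfill$\blacktriangle$

The resolution of the design is the nonrandom number
\begin{equation}
\overline\varrho_m:=\frac{\beta_m}{\rho\sqrt{m\kappa_m}},\qquad
\kappa_m:=\frac{\lambda_{\min}(\Psi_m^\top\Psi_m)}{m}.
\label{eq:resolution}
\end{equation}
Here $\kappa_m>0$ because a nonzero trigonometric polynomial of degree at most two has at most four zeros in $[0,2\pi)$. The hypothesis of \cite[Thm.~3]{ws} is $\overline\varrho_m\leq(1-\eta)\varepsilon/4$.

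\section{Gradient Estimation at the Decision Time}\label{sec:estimation}

\subsection{Harmonic Model}

Let $H=\nabla^2F(p_k)$ and $h=[(H_{11}-H_{22})/2~~H_{12}]^\top$, so that
\begin{equation*}
\varphi(\alpha)^\top H\varphi(\alpha)=\tfrac12\operatorname{tr}H+h^\top\varphi(2\alpha).
\end{equation*}
The left side stays in $[-L,L]$, and hence $\|h\|\leq L$. Therefore $\xi:=[\rho g^\top~~\rho^2h^\top/2]^\top$ satisfies $\|\xi\|\leq S_\xi$. Expanding \eqref{eq:measurement} to second order and collecting the terms independent of $i$ in a scalar $a$ gives
\begin{equation}
\mathsf y_i=\psi_i^\top\vartheta+r_i+w_i,\qquad |r_i|\leq b_\rho,
\label{eq:model}
\end{equation}
where $\vartheta=[a~\xi^\top]^\top$ is $\mathcal F_0$-measurable and $G_\rho\vartheta=g$.

\subsection{Coverage at the Decision Time}

\begin{lemma}[Decision-time coverage]\label{lem:coverage}
Under Assumptions~\ref{ass:field} and~\ref{ass:noise}, if an episode ends at a stopping time $\tau\in\{1,\ldots,m\}$, then $\mathbb P(g\notin\mathcal C_\tau\mid\mathcal F_0)\leq\delta_*$.
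\end{lemma}

\begin{proof}
We work conditionally on $\mathcal F_0$. Define
\begin{equation*}
s_n:=\sum_{i=1}^n\psi_iw_i-\Lambda\vartheta,\qquad Q_n:=s_n^\top V_n^{-1}s_n,
\end{equation*}
so that $Q_1=w_1^2+\lambda\|\xi\|^2$. With $r=[r_1~\cdots~r_n]^\top$, equations \eqref{eq:estimate} and \eqref{eq:model} give $\hat g_n-g=G_\rho V_n^{-1}(s_n+\Psi_n^\top r)$. The matrices $A=P_n^{-1/2}G_\rho V_n^{-1/2}$ and $B=V_n^{-1/2}\Psi_n^\top$ satisfy $AA^\top=I_2$ and $BB^\top\preceq I_5$. Hence
\begin{align}
\|P_n^{-1/2}(\hat g_n-g)\|&=\|A(V_n^{-1/2}s_n+Br)\|\notag\\
&\leq\sqrt{Q_n}+b_\rho\sqrt n.
\label{eq:error}
\end{align}

To bound $Q_\tau$, we may assume $\sigma>0$.\footnote{If $\sigma=0$, the noise vanishes almost surely. Then $s_n=s_1$, so $Q_n\leq Q_1\leq\lambda S_\xi^2$, and \eqref{eq:error} already proves the lemma.} For $x\in\R^5$, let $W_n(x):=\exp\big((2x^\top s_n-x^\top V_nx)/(2\sigma^2)\big)$. Completing the square gives
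\begin{equation}
J_n:=\int_{\R^5}W_n(x)\,dx=\frac{(2\pi\sigma^2)^{5/2}}{\sqrt{\det V_n}}\,e^{Q_n/(2\sigma^2)}.
\label{eq:integral}
\end{equation}
Sample $n\geq2$, if taken, multiplies $W_{n-1}(x)$ by $e^{tw_n-\sigma^2t^2/2}$ with $t=\psi_n^\top x/\sigma^2$. Whether it is taken is determined by $\mathcal F_{n-1}$, and the factor has conditional mean at most one. Conditioning successively on $\mathcal F_{m-1},\ldots,\mathcal F_1$ therefore gives $\mathbb E[W_\tau(x)/J_1]\leq\mathbb E[W_1(x)/J_1]$. Integrating these nonnegative quantities over $x$ yields
\begin{equation}
\mathbb E\Big[D_\tau^{-1/2}e^{(Q_\tau-Q_1)/(2\sigma^2)}\Big]=\mathbb E[J_\tau/J_1]\leq1.
\label{eq:moment}
\end{equation}

By Markov's inequality, $\mathbb P(Q_\tau>Q_1+v_\tau^2)\leq\delta_*/2$. Applied to $e^{\pm uw_1/\sigma^2}$, the same inequality gives $\mathbb P(|w_1|>u)\leq2e^{-u^2/(2\sigma^2)}=\delta_*/2$. Outside these two events,
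\begin{equation*}
Q_\tau\leq u^2+v_\tau^2+\lambda S_\xi^2\leq\big(u+v_\tau+\sqrt\lambda\,S_\xi\big)^2,
\end{equation*}
and \eqref{eq:error} shows that $g\in\mathcal C_\tau$.
\end{proof}

\section{Convergence of the Strategy}\label{sec:convergence}

\subsection{Deterministic Scan Termination}

An ellipse that fails both tests must contain points whose norms differ by more than $(1-\eta)\varepsilon$. A small ellipse cannot do so, wherever its center lies.

\begin{proposition}[Scan termination]\label{prop:termination}
If
\begin{equation}
\overline\varrho_m\leq\frac{(1-\eta)\varepsilon}{2},
\label{eq:condition}
\end{equation}
then, for arbitrary measurement values, every episode reaches a decision by sample $m$.
\end{proposition}

\begin{proof}
Suppose that sample $m$ is taken. Since $V_m\succeq m\kappa_mI_5$ and $G_\rho G_\rho^\top=\rho^{-2}I_2$, the semiaxes of $\mathcal C_m$ are at most $\overline\varrho_m$. Thus
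\begin{equation*}
\gamma_m^+-\gamma_m^-\leq\operatorname{diam}\mathcal C_m\leq2\overline\varrho_m\leq(1-\eta)\varepsilon,
\end{equation*}
so $\gamma_m^+>\varepsilon$ implies $\gamma_m^->\eta\gamma_m^+$.
\end{proof}

\subsection{Finite-Move Convergence}

\begin{theorem}[Finite-move convergence]\label{thm:main}
Suppose that Assumptions~\ref{ass:field} and~\ref{ass:noise} and condition \eqref{eq:condition} hold. Then every episode of the strategy in Section~\ref{sec:strategy} uses at most $m$ measurements and a scan angle of at most $\bar\alpha<2\pi$. With probability at least $1-\delta$, the strategy terminates after $K<K_{\max}$ moves, and
\begin{equation}
\|\nabla F(p_K)\|\leq\varepsilon.
\end{equation}
\end{theorem}

\begin{proof}
The first claim is Proposition~\ref{prop:termination}. In particular, Lemma~\ref{lem:coverage} applies to the decision time $\tau$ of each episode. By a union bound, with probability at least $1-K_{\max}\delta_*\geq1-\delta$, every episode $k<K_{\max}$ that takes place has $g\in\mathcal C_\tau$. We argue on this event.

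If such an episode ends with a move, then $g^\sharp:=g^\sharp_\tau$ satisfies $\|g^\sharp\|\geq\eta\gamma_\tau^+>\eta\varepsilon$. The segment from $g^\sharp$ to $g$ lies in $\mathcal C_\tau$, so $g^\sharp$ is its shortest vector and $(g-g^\sharp)^\top g^\sharp\geq0$. Since $\nabla F$ is $L$-Lipschitz, \eqref{eq:move} gives
\begin{align*}
F(p_k)-F(p_{k+1})&\geq\frac{g^\top g^\sharp}{L}-\frac{\|g^\sharp\|^2}{2L}\\
&\geq\frac{\|g^\sharp\|^2}{2L}>\frac{\eta^2\varepsilon^2}{2L}\geq\frac{\Delta_0}{K_{\max}}.
\end{align*}
The total decrease cannot exceed $\Delta_0$, so the first $K_{\max}$ episodes cannot all end with a move. Some episode $K<K_{\max}$ therefore terminates, and there $\|g\|\leq\gamma_\tau^+\leq\varepsilon$.
\end{proof}

Theorem~\ref{thm:main} contains \cite[Thm.~3]{ws}, since the hypothesis $\overline\varrho_m\leq(1-\eta)\varepsilon/4$ used there implies \eqref{eq:condition}.

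\section{Comparison with the Original Proof}\label{sec:comparison}

\textit{Scan termination:} The proof of \cite[Thm.~2]{ws} compares each of $\gamma_m^\pm$ with the true gradient norm and distinguishes two cases. It needs the confidence event and pays for the diameter of the ellipse twice. Proposition~\ref{prop:termination} compares $\gamma_m^+$ directly with $\gamma_m^-$. This removes the true gradient, the event, the case analysis, and the factor of two.

\textit{Estimation error:} In \cite[Thm.~1]{ws}, the first noise sample, the later noise, the regularization bias, and the Taylor remainder each receive their own bound in the $V_n^{-1}$ norm. Here the first three form the single quantity $Q_n$. The first noise sample and the bias are read off from $Q_1$, where the matrix is diagonal.

\textit{Concentration:} The inequality imported in \cite{ws} has a three-stage proof \cite[Lem.~1, Thm.~3, Cor.~1]{apsarxiv}. Unbounded stopping times are handled by supermartingale convergence and Fatou's lemma, an auxiliary Gaussian vector is integrated out, and a first-crossing argument gives uniformity in time. We retain the Gaussian integration, in the form \eqref{eq:integral}. Because the decision time is at most $m$ and no other time matters, finitely many conditionings replace the first stage and the third is not needed.

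\textit{Anytime coverage:} Although Theorem~\ref{thm:main} does not use it, \cite[Thm.~1]{ws} also follows from our argument. The proof of Lemma~\ref{lem:coverage} works for any $\delta_*\in(0,1)$, any bounded stopping time, and any bearings chosen before the corresponding measurements. Indeed, Assumption~\ref{ass:noise} extends to $\mathcal F_{n-1}$-measurable $t$ by approximation with simple functions and Fatou's lemma. It remains to take for $\tau$ the smaller of $N$ and the first $n$ with $g\notin\mathcal C_n$, and to let $N\to\infty$.

\section{Conclusion}\label{sec:conclusion}

This paper derived finite-move convergence of the partial-scan-and-move strategy from a diameter bound, one Gaussian integral, and the standard descent inequality. Under the stated field and noise assumptions, the guarantee of \cite{ws} holds whenever $\overline\varrho_m\leq(1-\eta)\varepsilon/2$. Under this condition, noise can make a decision wrong, with the prescribed small probability, but it cannot force the scan beyond the prescribed arc.

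\end{document}
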